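# Strong Independence as a Natural Extension for Sets of Desirable Gambles

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong independence is defined through precise probability models rather than through betting behaviour. We derive it from structural assessments about finitely many variables. Give each variable one exchangeable twin, and judge all variables to be epistemically independent. We prove that the most conservative resulting model has exactly the lower previsions of the strong product. This holds for arbitrary coherent marginal sets of desirable gambles, and conditionally on every non-empty event, even one of probability zero. We then determine the desirable gambles themselves. If stakes may also be paid in desirable gambles on other variables, natural extension leads to a new product, which we call the tremble product. For a marginal with $m$ extreme rays on $d$ states, $m-d$ twins suffice to reach it, and this number is optimal for rays in general position. The tremble product is associative. The strong product of De Cooman and Miranda is not, which settles one of their two open questions. We also settle the other, on maximality.

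## 1. Introduction

When probabilities are only partially specified, independence splits into several notions, two of which dominate the literature. *Epistemic independence* (Walley, 1991) says that observing some variables leaves a subject's betting dispositions about the others unchanged. *Strong independence* (Couso, Moral, & Walley, 2000) says that the joint model is an envelope of product probabilities. The first is a statement about behaviour. The second gives sharper inferences and underlies most work on credal networks (Cozman, 2000), but it refers to precise probabilities that the subject was never supposed to have.

De Cooman and Miranda (2012) brought both notions into the theory of sets of desirable gambles, where one can condition on any non-empty event. They constructed the independent natural extension and used it to define a strong product, noting that the former has the more direct behavioural justification. They asked whether their strong product is associative, and suspected that it is. They also asked whether the independent natural extension of maximal sets always fails to be maximal, as it does for two binary variables.

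The main question behind the present paper is this: *of which assessments about gambles is strong independence the natural extension?*

Several partial answers are known. Moral and Cano (2002) give a characterisation in the language of credal sets. Closest to our work is Cozman (2012), who obtains strong independence for credal sets by combining epistemic independence with arbitrarily long partially exchangeable sequences. Kohlberg and Reny (1997) characterise a single strongly independent system of relative probabilities, again with arbitrarily many copies. For general convex cones, Aubrun, Müller-Hermes, and Plávala (2022) show that symmetric extendibility yields the mixtures of products in the limit, and that a finite number of copies is exact for every partner cone only for products of simplices. Zeiss, Koßmann, Schwonnek, and Plávala (2026) bound the error for finitely many copies.

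Our answer is finite and exact, and it covers all coherent marginal sets of desirable gambles on finite spaces.

*Primo*, one exchangeable twin per variable turns epistemic into strong independence, for all conditional lower previsions (Theorem 13). No positivity or closedness assumption is needed.

*Secundo*, lower previsions do not decide which borderline gambles are desirable. A single strengthening of epistemic independence decides this too (Theorem 15). It leads to the *tremble product*, and we find the sharp number of twins required (Theorem 16).

*Tertio*, the tremble product is associative (Theorem 7), whereas the strong product is not (Appendix A.1). Neither they nor the independent natural extension can be maximal once two variables are non-trivial (Proposition 8).

Three ideas are borrowed. The tremble product is a set-valued counterpart of the non-Archimedean product measures of Blume, Brandenburger, and Dekel (1991). The use of extreme points to obtain products goes back to Hewitt and Savage (1955). Our exact certificates rest on the barycentric coordinates of Warren (1996); rational barycentric coordinates have also been used by Tawarmalani (2024) to obtain finite hierarchies for bilinear programs.

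Sections 2 and 3 collect the preliminaries and the structural assessments. Section 4 introduces the tremble product. Sections 5 and 6 contain the main results, and Section 7 applies them to credal networks.

## 2. Coherent Sets of Desirable Gambles

### 2.1 Coherence and Conditioning

Let $\mathcal X$ be a finite non-empty set, and $\mathcal G(\mathcal X)$ the space of real-valued maps, or *gambles*, on it. We write $f>0$ when $f\ge0$ and $f\neq0$, and $\operatorname{posi}(\mathcal A)$ for the set of positive linear combinations of elements of $\mathcal A$. A set $\mathcal D\subseteq\mathcal G(\mathcal X)$ is *coherent* if it excludes $0$, contains every $f>0$, and equals $\operatorname{posi}(\mathcal D)$.

Events are always non-empty. For an event $B$ with indicator $\mathbb I_B$, let $\mathcal G(B)$ be the space of gambles that vanish outside $B$. A coherent $\mathcal D$ induces the conditional lower prevision
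$$\underline P_{\mathcal D}(f|B):=\sup\{\mu:\mathbb I_B(f-\mu)\in\mathcal D\}.$$

For $\psi\in\mathbb R^B$ we write $\psi(f):=\sum_{x\in B}\psi(x)f(x)$. We call $\psi$ *compatible with $\mathcal D$ on $B$* if $\psi(f)\ge0$ for all $f\in\mathcal D\cap\mathcal G(B)$; such a $\psi$ is non-negative. The compatible probability mass functions form a non-empty compact convex set $K(\mathcal D|B)$, and
$$\underline P_{\mathcal D}(f|B)=\min\{\psi(f):\psi\in K(\mathcal D|B)\}. \tag{1}$$
This is the lower envelope theorem (Walley, 1991, Chapter 3), applied to the coherent set $\mathcal D\cap\mathcal G(B)$ on $B$. We abbreviate $K(\mathcal D|\mathcal X)$ to $K(\mathcal D)$.

A coherent set $\mathcal M$ is *maximal* if and only if it contains $f$ or $-f$ for every $f\ne0$. In that case each $K(\mathcal M|B)$ has a single element $q$, and every $f\in\mathcal G(B)$ with $q(f)>0$ belongs to $\mathcal M$. If $f\neq0$ and a coherent $\mathcal D$ contains neither $f$ nor $-f$, then both $\operatorname{posi}(\mathcal D\cup\{f\})$ and $\operatorname{posi}(\mathcal D\cup\{-f\})$ are coherent. For these facts, see De Cooman and Miranda (2012, Section 2).

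### 2.2 Independent Natural Extension and Strong Product

Consider finitely many variables $X_n$, $n\in N$, with values in finite sets $\mathcal X_n$, and with coherent marginal sets $\mathcal D_n$. Gambles on some of the variables are identified with their cylindrical extensions. We write $x_{-n}$ for the tuple $x$ without its $n$-th component.

The *independent natural extension* and the *strong product* are
$$\otimes_n\mathcal D_n:=\operatorname{posi}\{\mathbb I_{\{x_{-n}\}}f: n\in N,\ x\in\mathcal X_N,\ f\in\mathcal D_n\},$$
$$\boxtimes_n\mathcal D_n:=\bigcap\{\otimes_n\mathcal M_n:\mathcal M_n\supseteq\mathcal D_n\text{ maximal}\}.$$
Both are coherent, and $\otimes$ is associative (De Cooman & Miranda, 2012, Sections 7 and 8).

### 2.3 Helpful Lemmas

**Lemma 1.** *Let $\mathcal D$ be coherent, $\Omega$ an event, and $V$ a linear subspace of $\mathcal G(\Omega)$. Suppose there is a $u\in V$ such that for every $\omega\in\Omega$, $cu-\mathbb I_{\{\omega\}}\in\mathcal D$ for some $c>0$. Then every linear functional on $V$ that is non-negative on $\mathcal D\cap V$ extends to a vector compatible with $\mathcal D$ on $\Omega$.*

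*Proof.* Let $W:=(\mathcal D\cap\mathcal G(\Omega))\cup\{0\}$. The convex cone $V+W$ contains $\pm\mathbb I_{\{\omega\}}$ for all $\omega\in\Omega$, so it equals $\mathcal G(\Omega)$. This is the hypothesis of M. Riesz's extension theorem. □

A coherent set $\mathcal C$ is *finitely generated* if $\mathcal C=\operatorname{posi}(\mathcal A)$ for a finite $\mathcal A$. A *finite part* of $\mathcal D$ is a finitely generated coherent subset of $\mathcal D$. Every finite subset of $\mathcal D$ lies in a finite part, and any two finite parts lie in a third. For finitely generated $\mathcal C$, let $K^\circ(\mathcal C)$ be the set of mass functions $p$ with $p(f)>0$ for all $f\in\mathcal C$.

**Lemma 2.** *Let $\mathcal C$ be finitely generated.*

(i) *$K^\circ(\mathcal C)$ is a non-empty, relatively open set of strictly positive mass functions, whose closure is the polytope $K(\mathcal C)$.*

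(ii) *$f\in\mathcal C$ if and only if $p(f)>0$ on $K^\circ(\mathcal C)$, if and only if $f\ne0$ and $p(f)\ge0$ on $K(\mathcal C)$.*

(iii) *For every event $S$ and $q\in K(\mathcal C|S)$, there is a $v\in K(\mathcal C)$ whose restriction to $S$ is a positive multiple of $q$.*

*Proof.* The set $\mathcal C\cup\{0\}$ is a pointed polyhedral cone that contains the indicators. So (i) follows from Gordan's theorem and (ii) from Farkas's lemma. For (iii), use that the dual of the intersection of a polyhedral cone with a subspace is the sum of their duals. □

For a tuple $p=(p_n)_{n\in N}$ of mass functions, $p(h)$ denotes the expectation of $h\in\mathcal G(\mathcal X_N)$ under their product.

**Lemma 3.** *Let $U_n$ be non-empty, relatively open sets of mass functions on $\mathcal X_n$. If $h\neq0$ and $p(h)\ge0$ on $\times_nU_n$, then $p(h)>0$ on $\times_nU_n$.*

*Proof.* An affine function that is non-negative on an open set, and zero at one of its points, vanishes identically. If $p(h)=0$ somewhere, we apply this to one coordinate after another, and find that $p(h)=0$ on all of $\times_nU_n$. Since each $U_n$ spans $\mathbb R^{\mathcal X_n}$, this gives $h=0$. □

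**Lemma 4.** *Every finite subset $\mathcal A$ of a maximal set $\mathcal M$ lies in $\operatorname{posi}(\mathcal B)$ for some basis $\mathcal B\subseteq\mathcal M$ of $\mathcal G(\mathcal X)$.*

*Proof.* We use induction on the dimension, for any convex cone $\mathcal M$ that excludes $0$ and contains one of $\pm f$ for each $f\ne0$. Dimension zero is trivial. Take a non-zero linear functional $P$ that is non-negative on $\mathcal M$; then $P(f)>0$ implies $f\in\mathcal M$. By induction, $\ker P$ has a basis $b_1,\dots,b_r$ in $\mathcal M$ whose positive hull includes $\mathcal A\cap\ker P$. Choose $e$ with $P(e)=1$, and let $b_0:=e-t\sum_{i=1}^rb_i\in\mathcal M$. For large $t$, every $f\in\mathcal A$ with $P(f)>0$ has positive coordinates in the basis $b_0,\dots,b_r$. □

## 3. Twins and Structural Assessments

Let $k=(k_n)_{n\in N}$ be a tuple of non-negative integers. Next to $X_{n,0}:=X_n$ we consider $k_n$ *twins* $X_{n,1},\dots,X_{n,k_n}$, with values in $\mathcal X_n$. They can be thought of as further runs of the experiment that produces $X_n$. The joint space of all these variables is $\mathcal X^k$.

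For a gamble $F$ on $\mathcal X^k$, let $\widehat F(p)$ be its expectation when all variables are stochastically independent and each $X_{n,j}$ has mass function $p_n$. If $F$ and $G$ depend on disjoint sets of variables, then $\widehat{FG}=\widehat F\,\widehat G$.

**Definition 1.** *A coherent set $\mathcal D$ on $\mathcal X^k$ is* exchangeable *if $F+G-G\circ\pi\in\mathcal D$ for all $F\in\mathcal D$, all gambles $G$, and all maps $\pi$ that permute $X_{n,0},\dots,X_{n,k_n}$ among themselves for each $n$. It is a* $k$-model *if it moreover includes every $\mathcal D_n$.*

This is the usual notion of partial exchangeability for desirable gambles (De Cooman & Quaeghebeur, 2012; De Bock, Van Camp, Diniz, & De Cooman, 2016). In a $k$-model, a gamble in $\mathcal D_n$ remains desirable when evaluated at a twin of $X_n$. Moreover,
$$\widehat F=\widehat G\ \Rightarrow\ (F\in\mathcal D\Leftrightarrow G\in\mathcal D). \tag{2}$$
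Indeed, distinct orbits in $\mathcal X^k$ contribute distinct monomials to $\widehat F$, all of the same multidegree. So $\widehat F=\widehat G$ means that $F$ and $G$ have the same average over all $\pi$, and then $F-G$ is a sum of gambles of the form $H-H\circ\pi$.

**Definition 2.** *Let $\mathcal D$ be coherent on $\mathcal X^k$, and consider the condition*
$$f\in\mathcal D\Leftrightarrow fg\in\mathcal D, \tag{3}$$
*for gambles $f$ and $g$ that depend on disjoint sets of variables. We call $\mathcal D$* event-independent *if (3) holds whenever $g$ is the indicator of an event, and* multiplicative *if it holds whenever $g\in\mathcal D$.*

Event-independence is epistemic independence in which any event about the other variables may be observed. De Cooman and Miranda (2012) require (3) for singletons only, but the independent natural extension also has the event-wise property (De Bock & De Cooman, 2015). So it is the twins that will make the difference in Section 5.

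The gamble $fg$ is the bet $f$ with its stakes paid in units of $g$. Epistemic independence allows stakes to be paid in lottery tickets on the other variables. Multiplicativity allows any desirable gamble on those variables as a currency. It strengthens the factorisation property of De Cooman and Miranda (2012, Proposition 14), and is close in spirit to Kuznetsov's product rule (Cozman & de Campos, 2014).

Both properties are preserved by intersections of $k$-models, and we show next that a multiplicative $k$-model always exists. Hence there are a smallest event-independent $k$-model and a smallest multiplicative one. We denote their marginals on $\mathcal X_N$ by $\mathcal E^k$ and $\mathcal R^k$, respectively.

## 4. The Tremble Product

**Definition 3.** *The* tremble product $\circledast_n\mathcal D_n$ *consists of those gambles $h$ on $\mathcal X_N$ for which there are finite parts $\mathcal C_n\subseteq\mathcal D_n$ such that $p(h)>0$ for all $p\in\times_nK^\circ(\mathcal C_n)$. We say that the $\mathcal C_n$* witness $h$.

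By Lemmas 2 and 3, the $\mathcal C_n$ witness $h$ if and only if
$$h\neq0\quad\text{and}\quad v(h)\ge0\text{ for all }v\in\times_nK(\mathcal C_n). \tag{4}$$
Larger finite parts remain witnesses, and the product is monotone in the $\mathcal D_n$. Let $\mathcal T^k$ be the set of gambles $F$ on $\mathcal X^k$ such that $\widehat F>0$ on $\times_nK^\circ(\mathcal C_n)$ for some finite parts $\mathcal C_n$.

**Proposition 5 (Coherence and marginalisation).** *$\mathcal T^k$ is a multiplicative $k$-model. Its marginal on $\mathcal X_N$ is $\circledast_n\mathcal D_n$, and its marginal on $\mathcal X_n$ is $\mathcal D_n$. Consequently,*
$$\otimes_n\mathcal D_n\subseteq\mathcal E^k\subseteq\mathcal R^k\subseteq\circledast_n\mathcal D_n. \tag{5}$$

*Proof.* The sets $K^\circ(\mathcal C_n)$ are non-empty and consist of strictly positive mass functions, and any two gambles in $\mathcal T^k$ have common witnesses. This gives coherence. Exchangeability holds because $\widehat{G\circ\pi}=\widehat G$, and multiplicativity because $\widehat{fg}=\widehat f\,\widehat g$. The marginals follow from the definitions and Lemma 2(ii). Finally, an event-independent $k$-model contains the generators of $\otimes_n\mathcal D_n$. □

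The next result shows that the tremble product arises from the same recipe as the strong product, with multiplicativity in the place of epistemic independence.

**Proposition 6 (Maximal sets).** *For maximal sets $\mathcal M_n$,*
$$\circledast_n\mathcal M_n=\operatorname{posi}\Big\{\prod_nf_n:f_n\in\mathcal M_n\Big\}.$$
*For arbitrary coherent marginals,*
$$\circledast_n\mathcal D_n=\bigcap\{\circledast_n\mathcal M_n:\mathcal M_n\supseteq\mathcal D_n\text{ maximal}\}.$$
*In particular, $\boxtimes_n\mathcal D_n\subseteq\circledast_n\mathcal D_n$.*

*Proof.* Products of desirable gambles belong to $\circledast_n\mathcal M_n$ by Proposition 5. Conversely, by Lemma 4, any $h\in\circledast_n\mathcal M_n$ has witnesses generated by bases. The dual bases consist of positive multiples of elements of the $K(\mathcal C_n)$. So (4) says that $h$ has non-negative coordinates, not all zero, in the product basis.

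In the second equality, one inclusion is monotonicity. For the other, take a non-zero $h\notin\circledast_n\mathcal D_n$. Since witnesses are finite, Zorn's lemma gives a tuple of coherent sets $\mathcal D_n'\supseteq\mathcal D_n$ that is maximal subject to $h\notin\circledast_n\mathcal D'_n$. Assume *ex absurdo* that some $\mathcal D'_i$ contains neither $f$ nor $-f$, where $f\ne0$. Adding either of them to $\mathcal D_i'$ puts $h$ in the product. Collecting the finitely many gambles involved, we find finite parts $\mathcal C_n\subseteq\mathcal D_n'$ such that $p(h)>0$ for all $p\in\times_nK^\circ(\mathcal C_n)$ with $p_i(f)\neq0$. These $p$ are dense, so (4) holds, a contradiction. Hence every $\mathcal D'_n$ is maximal.

The last statement follows by applying (5) to maximal marginals. □

The cone in the first equality is a projective tensor product of lexicographic cones, whose structure is described by Wortel (2018).

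**Theorem 7 (Associativity).** *If $N$ is the disjoint union of non-empty sets $N_1$ and $N_2$, then*
$$(\circledast_{n\in N_1}\mathcal D_n)\circledast(\circledast_{n\in N_2}\mathcal D_n)=\circledast_{n\in N}\mathcal D_n.$$

*Proof.* First take finitely generated marginals $\mathcal C_n$. By (4), $\mathcal C_{N_i}:=\circledast_{n\in N_i}\mathcal C_n$ consists of the non-zero gambles that are non-negative on all products of vertices of the $K(\mathcal C_n)$, $n\in N_i$. So $\mathcal C_{N_i}$ is finitely generated, and $K(\mathcal C_{N_i})$ is the convex hull of these products. Applying (4) again gives the equality.

In general, $\circledast_{n\in N_i}\mathcal D_n$ is the directed union of the sets $\mathcal C_{N_i}$ obtained from finite parts $\mathcal C_n\subseteq\mathcal D_n$. Each of its finite parts therefore lies in some $\mathcal C_{N_i}$. So both sides are unions of sets that we have just shown to be equal. □

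**Proposition 8 (Non-maximality).** *If at least two of the spaces $\mathcal X_n$ have more than one element, then none of $\otimes_n\mathcal D_n$, $\boxtimes_n\mathcal D_n$ and $\circledast_n\mathcal D_n$ is maximal, even if all $\mathcal D_n$ are.*

*Proof.* Let these spaces be $\mathcal X_1$ and $\mathcal X_2$. By the inclusions above, it suffices to treat $\circledast_n\mathcal M_n$ for maximal $\mathcal M_n$. For $i=1,2$, let $K(\mathcal M_i)=\{q_i\}$ and choose $f_i\in\mathcal M_i$ with $q_i(f_i)=0$. Suppose that $h:=f_1-f_2$ has witnesses $\mathcal C_n$. We may assume that $f_2\in\mathcal C_2$. Taking $v_1=q_1$ and $v_2\in K^\circ(\mathcal C_2)$ gives $v(h)=-v_2(f_2)<0$, contradicting (4). By symmetry, the non-zero gamble $-h$ has no witnesses either. □

## 5. Epistemic Independence with a Single Twin

When the conditioning event has probability zero, interchanging a variable with its twin can lead to outcomes that are infinitely more likely than that event. We deal with this by first enlarging the event as far as possible.

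**Definition 4.** *Let $\mathcal D$ be coherent on $\mathcal X_N$. An element $\psi$ of $K(\mathcal D|B)$ is* saturated *if it is an extreme point, and is not the restriction of a vector compatible with $\mathcal D$ on a strictly larger event.*

**Definition 5.** *A mass function $\psi$ on $B\subseteq\mathcal X_N$ has the* ratio property *if for every $n\in N$ and every event $S\subseteq\mathcal X_n$ there is a $q\in K(\mathcal D_n|S)$ such that the following holds. For all $z\in B$ with $z_n\in S$ and $q(z_n)>0$, and all $w\in S$,*
$$(w,z_{-n})\in B\quad\text{and}\quad\psi(w,z_{-n})\,q(z_n)=\psi(z)\,q(w).$$

**Lemma 9.** *If a mass function $\psi$ on $B$ has the ratio property, then $\psi(h)\ge0$ for all $h\in(\circledast_n\mathcal D_n)\cap\mathcal G(B)$.*

*Proof.* For each $n$, let $S_{n,0}:=\mathcal X_n$. Let $q_{n,i}$ be the mass function that the ratio property provides for $S_{n,i}$, and obtain $S_{n,i+1}$ by removing the support of $q_{n,i}$ from $S_{n,i}$. Stop when nothing is left. The *level* of $w\in\mathcal X_n$ is the unique $i$ with $q_{n,i}(w)>0$, so $S_{n,i}$ consists of the states of level at least $i$.

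Let $\lambda(x)$ be the vector of levels of $x\in\mathcal X_N$; we order such vectors component-wise. For a level vector $\lambda$, the product $q_\lambda$ of the $q_{n,\lambda_n}$ has support $L_\lambda:=\{x:\lambda(x)=\lambda\}$.

Let $z\in B$ and $\lambda(x)\ge\lambda(z)$. We change $z$ into $x$ one coordinate at a time, using the ratio property for $S_{n,\lambda_n(z)}$ in coordinate $n$. This gives
$$x\in B\quad\text{and}\quad\psi(x)\,q_{\lambda(z)}(z)=\psi(z)\,q_{\lambda(z)}(x). \tag{6}$$
So each $L_\lambda$ that meets $B$ lies in $B$, and $\psi$ is proportional to $q_\lambda$ on it. Hence $\psi$ is a convex combination of those $q_\lambda$ for which $L_\lambda$ has positive $\psi$-mass. It suffices to prove that $q_\lambda(h)\ge0$ for each such $\lambda$.

No $z\in B$ satisfies $\lambda(z)\le\lambda$ and $\lambda(z)\ne\lambda$. Otherwise $q_{\lambda(z)}$ would vanish on $L_\lambda$, and by (6) so would $\psi$.

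Let the $\mathcal C_n$ witness $h$. By Lemma 2(iii), there are $v_n\in K(\mathcal C_n)$ whose restrictions to $S_{n,\lambda_n}$ are positive multiples of $q_{n,\lambda_n}$. Each $v_n$ vanishes on the levels above $\lambda_n$, so their product $v$ is carried by $\{z:\lambda(z)\le\lambda\}$. This set meets $B$ only in $L_\lambda$, where $v=cq_\lambda$ with $c>0$. Since $h$ vanishes outside $B$, (4) gives $cq_\lambda(h)=v(h)\ge0$. □

**Lemma 10.** *Let $\mathcal D$ be coherent on $\mathcal X_N$, and suppose that all its saturated mass functions have the ratio property. Then $\underline P_{\mathcal D}(f|A)\ge\underline P_{\circledast_n\mathcal D_n}(f|A)$ for all gambles $f$ and all events $A$.*

*Proof.* Let $h:=\mathbb I_A(f-\mu)\in\circledast_n\mathcal D_n$, and assume *ex absurdo* that $\underline P_{\mathcal D}(f|A)<\mu$. By (1), some element of $K(\mathcal D|A)$ is negative on $h$. Choose an event $B\supseteq A$ that is maximal subject to $K(\mathcal D|B)$ having such an element. Choose an extreme point $\psi$ of $K(\mathcal D|B)$ with $\psi(h)<0$.

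A compatible extension of $\psi$ to a larger event would, after normalisation, contradict the maximality of $B$. So $\psi$ is saturated, and Lemma 9 gives $\psi(h)\ge0$, a contradiction. □

We now come to the step in which the twin is used.

**Lemma 11.** *Let $k_n\ge1$ for all $n$, and let $\mathcal D$ be the marginal on $\mathcal X_N$ of an event-independent $k$-model. Then every saturated $\psi\in K(\mathcal D|B)$ has the ratio property.*

*Proof.* Fix $n$ and $S$. Let $\mathcal D'$ be the marginal of the $k$-model for $X_N$ and the twin $X':=X_{n,1}$. We write the outcomes as $(z;w)$, and let $\tau$ interchange $z_n$ and $w$. Put
$$\Omega:=(B\times S)\cup\tau(B\times S),\qquad u:=\mathbb I_{B\times S}.$$

On the subspace $\{\mathbb I_S(X')f:f\in\mathcal G(B)\}$ of $\mathcal G(\Omega)$, consider the functional $\mathbb I_S(X')f\mapsto\psi(f)$. It is non-negative on the elements of $\mathcal D'$ in this subspace, because $\mathbb I_S(X')f\in\mathcal D'$ implies $f\in\mathcal D$. For $\omega\in B\times S$, the gamble $2u-\mathbb I_{\{\omega\}}$ is positive. By exchangeability, $2u-\mathbb I_{\{\tau\omega\}}$ then belongs to $\mathcal D'$ as well. Lemma 1 now gives a vector $Q$, compatible with $\mathcal D'$ on $\Omega$, such that
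$$\sum_{w\in S}Q(z;w)=\psi(z)\quad\text{for all }z\in B. \tag{7}$$
For $\omega\in\Omega$ and $\epsilon>0$, the gambles $\epsilon u\pm(\mathbb I_{\{\omega\}}-\mathbb I_{\{\tau\omega\}})$ belong to $\mathcal D'\cap\mathcal G(\Omega)$. Hence $Q(\tau\omega)=Q(\omega)$.

For $w\in S$, let $B_w:=\{z:(z;w)\in\Omega\}$, which includes $B$. Since $f\in\mathcal D$ implies $\mathbb I_{\{w\}}(X')f\in\mathcal D'$, the slice $Q(\cdot\,;w)$ is compatible with $\mathcal D$ on $B_w$, and therefore on $B$. By (7) and the extremality of $\psi$, there is a mass function $q$ on $S$ such that
$$Q(z;w)=\psi(z)\,q(w)\quad\text{for all }z\in B\text{ and }w\in S.$$
If $g\in\mathcal D_n\cap\mathcal G(S)$, then $\mathbb I_B\,g(X')\in\mathcal D'\cap\mathcal G(\Omega)$, whence $q(g)\ge0$. So $q\in K(\mathcal D_n|S)$.

If $q(w)>0$, then $Q(\cdot\,;w)/q(w)$ is a compatible extension of $\psi$ to $B_w$. Saturation then forces $B_w=B$.

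Finally, take $z\in B$ with $z_n\in S$ and $q(z_n)>0$, and take $w\in S$. The outcome $\tau(z;w)=((w,z_{-n});z_n)$ lies in $\Omega$, so $(w,z_{-n})\in B_{z_n}=B$. Moreover,
$$\psi(w,z_{-n})\,q(z_n)=Q(\tau(z;w))=Q(z;w)=\psi(z)\,q(w).\qquad\square$$

For maximal marginals, no twin is needed.

**Lemma 12.** *Suppose that all $\mathcal D_n$ are maximal, and let $\mathcal D:=\otimes_n\mathcal D_n$. Then every saturated $\psi\in K(\mathcal D|B)$ has the ratio property.*

*Proof.* Let $q$ be the single element of $K(\mathcal D_n|S)$, and take $z$ and $w$ as in Definition 5. Put $y:=(w,z_{-n})$ and $r:=q(w)/q(z_n)$.

For $c>r$ we have $c\mathbb I_{\{z_n\}}-\mathbb I_{\{w\}}\in\mathcal D_n$, whence $c\mathbb I_{\{z\}}-\mathbb I_{\{y\}}\in\mathcal D$. Lemma 1, with $V=\mathcal G(B)$ and $u=\mathbb I_B$, extends $\psi$ to $B\cup\{y\}$. So $y\in B$ by saturation, and $\psi(y)\le c\psi(z)$. For $c<r$ we find in the same way that $\mathbb I_{\{y\}}-c\mathbb I_{\{z\}}\in\mathcal D$, so $\psi(y)\ge c\psi(z)$. Hence $\psi(y)=r\psi(z)$. □

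**Theorem 13 (One twin suffices).** *Let the $\mathcal D_n$ be arbitrary coherent sets of desirable gambles, and let $k_n\ge1$ for all $n\in N$. Then for every gamble $f$ on $\mathcal X_N$ and every non-empty $A\subseteq\mathcal X_N$,*
$$\underline P_{\mathcal E^k}(f|A)=\underline P_{\boxtimes_n\mathcal D_n}(f|A)=\underline P_{\circledast_n\mathcal D_n}(f|A).$$

*Proof.* By (5) and Proposition 6, the first two quantities are at most the third. By Lemmas 10 and 11, the first is at least the third.

For the second, note that for any coherent set, the $\mu$ for which it contains $\mathbb I_A(f-\mu)$ form an interval that is unbounded below. So, with infima taken over all maximal $\mathcal M_n\supseteq\mathcal D_n$,
$$\underline P_{\boxtimes_n\mathcal D_n}(f|A)=\inf\underline P_{\otimes_n\mathcal M_n}(f|A)\ge\inf\underline P_{\circledast_n\mathcal M_n}(f|A)\ge\underline P_{\circledast_n\mathcal D_n}(f|A).$$
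The first inequality follows from Lemmas 10 and 12, and the second from monotonicity. □

The twins cannot simply be dropped: the independent natural extension can give strictly smaller lower previsions, even for two binary variables (Walley, 1991, Example 9.3.4).

For finitely generated marginals, (4) identifies the common value in Theorem 13. It is the minimum of $v(\mathbb I_Af)/v(\mathbb I_A)$ over the products $v$ of vertices of the $K(\mathcal D_n)$ that give $A$ positive probability. This is the familiar inference under strong independence.

Theorem 13 does not conflict with the need for unboundedly many copies in the extendibility hierarchy of Aubrun et al. (2022). Condition (3) is an equivalence. Whatever has been shown to be desirable with the help of the twin remains so once the twin has been observed, and it can then be used in a further derivation with the same twin.

## 6. Multiplicative Natural Extension

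Theorem 13 leaves open whether a gamble with lower prevision zero is desirable. Event-independence does not recover all such gambles in the tremble product, however many twins we use (Appendix A.2). We now show that multiplicativity does. We need the following identity of Warren (1996), and include its short proof; see also Gaetz (2025).

**Lemma 14.** *Let $\mathcal C$ be finitely generated on a space $\mathcal X$ with $d$ elements, with extreme rays spanned by $g_1,\dots,g_m$. Let $S$ and $R$ range over the subsets of $\{1,\dots,m\}$ of sizes $d$ and $d-1$, respectively. There are numbers $a_S\ge0$, not all zero, and vectors $v_R$ compatible with $\mathcal C$ on $\mathcal X$, such that for all $p\in\mathbb R^{\mathcal X}$,*
$$\Big(\sum_Sa_S\prod_{j\notin S}p(g_j)\Big)\,p=\sum_R\Big(\prod_{j\notin R}p(g_j)\Big)\,v_R. \tag{8}$$

*Proof.* Triangulate the cone $\mathcal C\cup\{0\}$ using its extreme rays only. If $S$ indexes a cell, let $a_S:=|\det(g_j:j\in S)|$; otherwise let $a_S:=0$. For a cell $S$, Cramer's rule gives
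$$a_S\,p=\sum_{i\in S}p(g_i)\,v_{S,i},$$
where $v_{S,i}$ is the functional $f\mapsto\pm\det(f,g_j:j\in S\setminus\{i\})$, with the sign that makes it positive at $g_i$. Multiply by $\prod_{j\notin S}p(g_j)$, sum over the cells, and collect the terms according to $R=S\setminus\{i\}$.

If the face $R$ is not in the boundary of the cone, it belongs to exactly two cells. These lie on opposite sides of it, so the two functionals cancel. Otherwise it belongs to one cell and lies in a facet of the cone, so its functional is non-negative on $\mathcal C$. □

**Theorem 15 (Multiplicative natural extension).** *For arbitrary coherent marginals,*
$$\bigcup_k\mathcal R^k=\circledast_n\mathcal D_n.$$
*If each $\mathcal D_n$ is finitely generated, with $m_n$ extreme rays, then $\mathcal R^k=\circledast_n\mathcal D_n$ as soon as $k_n\ge m_n-|\mathcal X_n|$ for all $n\in N$ with at most one exception.*

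*Proof.* Let $h$ have witnesses $\mathcal C_n$, with extreme rays $g_{n,1},\dots,g_{n,m_n}$, and put $r_n:=m_n-|\mathcal X_n|$. Fix $e\in N$, and suppose that $k_n\ge r_n$ for all $n\neq e$. In view of (5), both statements follow if we show that $h$ belongs to every multiplicative $k$-model $\mathcal D$.

Apply Lemma 14 to each $\mathcal C_n$ with $n\ne e$, and define
$$Q:=\prod_{n\ne e}\ \sum_Sa_{n,S}\prod_{j\notin S}g_{n,j}.$$
In each innermost product, the $r_n$ factors are evaluated at the distinct twins $X_{n,1},\dots,X_{n,r_n}$, and an empty product is $1$. By exchangeability, multiplicativity and coherence, $Q\in\mathcal D$. It depends on the twins only.

For a tuple $R=(R_n)_{n\ne e}$, let $h_R$ be the gamble on $\mathcal X_e$ obtained by summing $h$ against the product of the vectors $v_{n,R_n}$. By (4), $h_R$ is non-negative on $K(\mathcal C_e)$, so $h_R\in\mathcal C_e\cup\{0\}$ by Lemma 2(ii). Define
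$$G:=\sum_Rh_R(X_e)\prod_{n\ne e}\ \prod_{j\notin R_n}g_{n,j},$$
where the $r_n+1$ factors for $n$ are now evaluated at $X_{n,0},\dots,X_{n,r_n}$. Each term is zero or belongs to $\mathcal D$.

Since $p(h)$ is linear in each $p_n$, (8) gives $\widehat G=\widehat Q\,\widehat h=\widehat{Qh}$. This is positive on $\times_nK^\circ(\mathcal C_n)$, so the terms of $G$ are not all zero, and $G\in\mathcal D$. By (2), $Qh\in\mathcal D$. Since $Q\in\mathcal D$ and $h$ depend on disjoint sets of variables, (3) gives $h\in\mathcal D$. □

This derivation cancels a factor only once. Repeated cancellation might be expected to save twins, as it did in Section 5. For rays in general position, it does not.

**Theorem 16 (Sharpness).** *Let $\mathcal D_1$ be finitely generated on a space with $d$ elements. Suppose that it has $m>d$ extreme rays, any $d$ of which are linearly independent. Then there is a finitely generated $\mathcal D_2$ such that*
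$$\mathcal R^{(k,0)}=\mathcal D_1\circledast\mathcal D_2\quad\Leftrightarrow\quad k\ge m-d.$$

*Proof.* Let $g_1,\dots,g_m$ span the extreme rays, and let $\Gamma\subseteq\mathbb R^{\mathcal X_1}$ be the closed cone generated by $K(\mathcal D_1)$. Choose a basis $(u_y)_{y\in\mathcal X_2}$ of $\mathbb R^{\mathcal X_1}$ in the interior of $\Gamma$, and define the isomorphism $Lg:=\sum_yg(y)u_y$ on $\mathcal G(\mathcal X_2)$. Then $\mathcal D_2:=L^{-1}(\Gamma\setminus\{0\})$ is coherent and finitely generated.

By Theorem 15, only the case $k<m-d$ needs proof. For a gamble $F$ on $\mathcal X_1^{k+1}\times\mathcal X_2$, let
$$\theta_F(p):=L\Big(\sum_{x_0,\dots,x_k}p(x_0)\cdots p(x_k)\,F(x_0,\dots,x_k,\cdot)\Big).$$
This is a polynomial map on $\mathbb R^{\mathcal X_1}$, homogeneous of degree $k+1$. Write $\mathcal T:=\mathcal T^{(k,0)}$. By Lemma 2(ii), $F\in\mathcal T$ if and only if $\theta_F(p)\in\Gamma\setminus\{0\}$ for all $p\in K^\circ(\mathcal D_1)$.

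Call $F$ *radial* if $\theta_F(p)$ is a multiple of $p$ for all $p\in K^\circ(\mathcal D_1)$. Equivalently, the $2\times2$ minors of the matrix $[\,p\ \ \theta_F(p)\,]$ vanish identically.

Let $h(x,\cdot):=L^{-1}\delta_x$, where $\delta_x$ is the unit vector at $x\in\mathcal X_1$. Then $\theta_h(p)=p$ for all mass functions $p$, so $h$ is radial and belongs to $\mathcal D_1\circledast\mathcal D_2$. It therefore suffices to show that
$$\mathcal D:=\{F\in\mathcal T:F\text{ is not radial}\}$$
is a multiplicative $(k,0)$-model. It excludes $0$ and is closed under positive scaling. It is exchangeable, because $\theta_{G\circ\pi}=\theta_G$. Four properties remain.

*Marginals.* If $F\in\mathcal T$ does not depend on $X_2$, or depends on $X_2$ only, then $\theta_F$ has a constant direction on $K^\circ(\mathcal D_1)$. So $F$ is not radial. In particular, $\mathcal D$ includes $\mathcal D_1$ and $\mathcal D_2$.

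*Positive gambles.* If $F>0$, then $\theta_F$ maps $K^\circ(\mathcal D_1)$ into the positive hull of the $u_y$. As the $u_y$ are interior to $\Gamma$, this hull misses some $p\in K^\circ(\mathcal D_1)$, and hence all its multiples. So $F$ is not radial.

*Multiplicativity.* Let $f$ and $g\in\mathcal D$ depend on disjoint sets of variables. Since $\mathcal T$ is multiplicative, we may assume that $f\in\mathcal T$. At least one of $f$ and $g$ does not depend on $X_2$. If this is $g$, then $\theta_{fg}=\widehat g\,\theta_f$ on $K^\circ(\mathcal D_1)$, with $\widehat g>0$, so $fg$ is radial if and only if $f$ is. If it is $f$, then $f$ is not radial, and neither is $fg$, because $\theta_{fg}=\widehat f\,\theta_g$.

*Sums.* Let $F,G\in\mathcal T$, with $F+G$ radial. We show that $F$ is radial. By continuity and homogeneity, $\theta_F$ and $\theta_G$ map $\Gamma$ into itself. Let $H_j:=\{p:p(g_j)=0\}$. For $p$ in the facet $\Gamma\cap H_j$, the numbers $\theta_F(p)(g_j)$ and $\theta_G(p)(g_j)$ are non-negative and have sum zero, so both vanish. This facet has non-empty interior in $H_j$ and $\theta_F$ is polynomial, so $\theta_F(H_j)\subseteq H_j$.

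Hence $\theta_F$ maps each line $\ell_R:=\bigcap_{j\in R}H_j$, $|R|=d-1$, into itself. The minors of $[\,p\ \ \theta_F(p)\,]$ therefore vanish on all these lines. They are forms of degree $k+2\le m-d+1$.

The forms of degree $m-d+1$ in $d$ variables make up a space of dimension $\binom m{d-1}$. By general position, each of the $\binom m{d-1}$ forms $\prod_{j\notin R}p(g_j)$ is non-zero on $\ell_R$ and zero on all the other lines. So they constitute a basis, and a form of degree $m-d+1$ that vanishes on all the lines is zero. Multiplying by a power of a non-zero linear form gives the same conclusion in lower degrees. So all the minors vanish, and $F$ is radial. □

The dimension count in the last step is a known fact about vector fields tangent to a generic arrangement of hyperplanes (Rose & Terao, 1991; Yuzvinsky, 1991).

For a ternary variable, general position is automatic, because no three vertices of a convex polygon are collinear. A ternary marginal with $m$ extreme rays therefore needs exactly $m-3$ twins in the worst case, when its partner has none.

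## 7. Credal Networks

Consider a directed acyclic graph with a finite-valued variable $Y_s$ at each node $s$. Suppose we have a coherent set $\mathcal D_{s,a}$ on $\mathcal Y_s$ for each configuration $a$ of the parents of $s$. Let $X_{s,a}$ be the value that $Y_s$ would take if its parents were in configuration $a$. The variables $X_{s,a}$ determine the $Y_s$ recursively, through a surjective map $\Phi$. We define the joint model
$$\mathcal S:=\{h:h\circ\Phi\in\circledast_{s,a}\mathcal D_{s,a}\}.$$

**Corollary 17.** *The set $\mathcal S$ is coherent, and it has the following properties.*

(i) *If $y$ is a configuration of the non-descendants of $s$ in which the parents are in configuration $a$, then $\mathbb I_{\{y\}}f\in\mathcal S\Leftrightarrow f\in\mathcal D_{s,a}$ for all $f\in\mathcal G(\mathcal Y_s)$.*

(ii) *If $C$ d-separates $I$ from $O$, then $\mathbb I_{\{y_C\}}\mathbb I_Bf\in\mathcal S\Leftrightarrow\mathbb I_{\{y_C\}}f\in\mathcal S$ for all $y_C$, all events $B\subseteq\mathcal Y_I$ and all $f\in\mathcal G(\mathcal Y_O)$.*

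(iii) *All conditional lower previsions of $\mathcal S$ are those of the smallest event-independent model with one twin for each $X_{s,a}$.*

*Proof.* Under a product of mass functions $p_{s,a}$, the $Y_s$ are distributed as the Bayesian network with these local tables. So $h\in\mathcal S$ if and only if, for some finite parts $\mathcal C_{s,a}$, $h$ has positive expectation in all networks with $p_{s,a}\in K^\circ(\mathcal C_{s,a})$. This gives coherence.

These networks have full support. In each of them, the expectation of $\mathbb I_{\{y\}}f$ has the sign of $p_{s,a}(f)$, and (i) follows from Lemma 2(ii). The expectations of the two gambles in (ii) have the same sign, by the soundness of d-separation (Pearl, 1988). For (iii), apply Theorem 13 to $f\circ\Phi$ and $\Phi^{-1}(A)$. □

## 6bis. A Remark on Scope

Theorems 13 and 15 do not say that strong independence should always be assumed. They identify an assessment that produces it: each experiment could be run again on its own, in a way that the subject regards as exchangeable with the original run and as uninformative about everything else. A subject who judges the original variables to be epistemically independent, but rejects the inferences of the strong product, is committed to rejecting this assessment.

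## 8. Conclusions

Strong independence is a natural extension. For conditional lower previsions, epistemic independence and one exchangeable twin per variable are enough. For the desirable gambles themselves, multiplicativity leads to the tremble product, with an explicit finite derivation for each of its elements. This product has the same conditional lower previsions as the strong product of De Cooman and Miranda (2012). Unlike that product it is associative, so joint models can be built from it in stages.

Some questions remain open. Theorem 16 does not determine the number of twins needed when the rays are in special position, nor the best trade-off when several variables have twins. We have not studied infinite spaces, and we make no claim that the derivations above are computationally efficient.

## Appendix A. Examples

In both examples, $\mathcal X_n=\{0,1\}$ and $s:=\mathbb I_{\{1\}}-\mathbb I_{\{0\}}$, and every marginal is the maximal set
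$$\mathcal M_n:=\{\alpha+\beta s:\alpha>0,\text{ or }\alpha=0\text{ and }\beta>0\}.$$
Recall that $\boxtimes$ and $\otimes$ agree on maximal marginals.

### A.1 The Strong Product Is Not Associative

We list gambles on two variables by their values at $00,01,10,11$. Define $h$ on $\mathcal X_{\{1,2,3\}}$ by
$$h(\cdot,\cdot,1)=a:=(1,0,-2,2),\qquad h(\cdot,\cdot,0)=b:=(-2,0,2,-1).$$

We first show that $h\in(\mathcal M_1\boxtimes\mathcal M_2)\boxtimes\mathcal M_3$. Let $\mathcal M_{12}\supseteq\mathcal M_1\otimes\mathcal M_2$ be maximal, and let $r:=(1,0,-2,1)$. For any $y\in\mathcal X_{\{1,2\}}$,
$$h=\mathbb I_{\{1\}}(X_3)\,(a-\mathbb I_{\{y\}})+\mathbb I_{\{0\}}(X_3)\,(b+\mathbb I_{\{y\}})+\mathbb I_{\{y\}}\,s(X_3).$$

- If $r\in\mathcal M_{12}$, take $y=11$. Then $a-\mathbb I_{\{y\}}=r$ and $b+\mathbb I_{\{y\}}=2s(X_1)\mathbb I_{\{0\}}(X_2)$.
- Otherwise $-r\in\mathcal M_{12}$, and we take $y=00$. Then $a-\mathbb I_{\{y\}}=2\mathbb I_{\{1\}}(X_1)s(X_2)$ and $b+\mathbb I_{\{y\}}=-r$.

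In either case both gambles belong to $\mathcal M_{12}$, so $h\in\mathcal M_{12}\otimes\mathcal M_3$.

Next we show that $h\notin\mathcal M_1\boxtimes(\mathcal M_2\boxtimes\mathcal M_3)$. Let $\mathcal M_{23}$ consist of the gambles $f$ on $\mathcal X_{\{2,3\}}$ for which the first non-zero entry of
$$\Big(\sum_yf(y),\ -f(00),\ f(11),\ f(10)\Big)$$
is positive. This set is maximal. It includes $\mathcal M_2\otimes\mathcal M_3$, whose generators either have positive sum or are positive multiples of $(-1,1,0,0)$, $(-1,0,1,0)$, $(0,-1,0,1)$ or $(0,0,-1,1)$.

Assume *ex absurdo* that $h\in\mathcal M_1\otimes\mathcal M_{23}$. Then $h=h'+h''$, where all slices $h'(\cdot,y)$ lie in $\mathcal M_1\cup\{0\}$ and all slices $h''(x_1,\cdot)$ lie in $\mathcal M_{23}\cup\{0\}$. These slices have non-negative sums, and the values of $h$ add up to zero, so each slice has sum zero. Hence $h'(1,y)\ge0$ for all $y$, and $\sum_{y\ne00}h''(1,y)=-h''(1,00)\ge0$. But
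$$\sum_{y\neq00}h(1,y)=-2-1+2=-1,$$
a contradiction.

The two bracketings therefore differ. Moreover $\boxtimes_{n=1}^3\mathcal M_n=\mathcal M_1\otimes(\mathcal M_2\otimes\mathcal M_3)\subseteq\mathcal M_1\otimes\mathcal M_{23}$, so $h$ is not in the three-fold strong product either.

### A.2 Event-Independence Does Not Recover the Tremble Product

For two variables, $s(X_1)s(X_2)\in\mathcal M_1\circledast\mathcal M_2$ by Proposition 6. This gamble is not in $\mathcal M_1\boxtimes\mathcal M_2$ (De Cooman & Miranda, 2012, Appendix A.1). We show that it is not in any $\mathcal E^k$ either.

Write $\widehat F$ as a polynomial in $t_n:=p_n(s)$, $n=1,2$. Let $\mathcal D$ consist of the $F$ for which either $\widehat F(0,0)>0$, or $\widehat F(0,0)=0$ and the gradient of $\widehat F$ at the origin is non-negative and non-zero. This is a $k$-model. It is event-independent, because neither condition is affected by multiplication with a polynomial that is positive at the origin. It excludes $s(X_1)s(X_2)$, whose polynomial is $t_1t_2$.
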